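\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Classification of Separable Subspaces:\\ A Short Proof of the Exact Diversity Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Jindal and Nokleby for the diversity order of Kronecker-structured subspace classification. First, we show that the overlap of two classes is, up to a known scale, the density at the origin of the difference of two independent samples. That density is Gaussian, so a single rank count bounds the misclassification probability from both sides, to within constant factors. Next, we evaluate the rank for almost every problem by treating the signals as matrices. The proof uses neither eigenvalue inequalities nor a case analysis. It also dispenses with the original appeal to exponential tightness of the Bhattacharyya bound, a property that general Gaussian pairs do not have.
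\end{abstract}

\section{Introduction}

Images, multichannel recordings and many other signals are naturally arranged as matrices. A compact way to describe a class of such signals is to give one subspace near which the columns lie and another near which the rows lie. This is the \emph{Kronecker-structured} (K-S) model. A basic measure of how well such classes can be told apart is the \emph{diversity order}, the power of the noise level at which the error of the best classifier decays.

Jindal and Nokleby \cite{JN} gave an exact formula for this exponent. Their Theorem~1 expresses it through the ranks of pairs of dictionaries, and their Corollary~1 evaluates it for almost every problem. Their approach follows earlier work on unstructured subspaces. Reboredo \emph{et al.} \cite{RRCR} found the exponent of the Bhattacharyya upper bound \cite{Kai} for low-rank Gaussian classes by counting nonzero eigenvalues. Nokleby, Rodrigues and Calderbank \cite{NRC} allowed the number of classes to grow, and Huang, Qiu and Calderbank \cite{HQC} described the leading constant of the bound by principal angles. For the related complex Gaussian models of fading channels, Brehler and Varanasi \cite{BV} analyzed the asymptotic error of quadratic receivers.

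The upper bound on the error in \cite{JN} starts from the closed form of the Gaussian Bhattacharyya bound, expands three determinants, and compares their eigenvalues by Weyl's monotonicity theorem. The matching lower bound is not derived there. As in \cite{NRC}, it is attributed to exponential tightness of the Bhattacharyya bound. However, the converse that holds for arbitrary distributions loses a factor of two in the exponent (see \cite[Thm.~2]{God}), and tightness can fail even for zero-mean Gaussians. This failure also appears in recent work on variance-modulated signals \cite{VP}. Hence a complete proof needs an argument specific to the model.

In this paper, we get both bounds at once from the inequality
\begin{equation}\label{eq:key}
uv\le\min(u,v)\le\sqrt{uv},\qquad 0\le u,v\le 1.
\end{equation}
When $u$ and $v$ are centered Gaussian functions of height one, the two outer terms are the same function up to a dilation by $\sqrt2$. We can therefore replace the minimum of two densities by their product, which is easy to integrate.

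The ingredients are classical. The right half of \eqref{eq:key} underlies the Bhattacharyya bound, and the count of nonzero eigenvalues is the one in \cite{RRCR,NRC,JN}. The integral of a product of densities is the expected likelihood kernel of \cite{JKH}. Comparing it with the overlap is a Gaussian analogue of the Rogers--Shephard comparison between the intersection and the sum of symmetric convex bodies \cite{RS}. The rule for intersecting tensor products of subspaces is standard multilinear algebra \cite[Ch.~1]{Gre}, and its dimension form is \cite[Lemma~4]{JN}. Our contribution is the short route through these ideas. None of the cited results is assumed below.

Section~\ref{sec:def} fixes the model. Section~\ref{sec:div} proves the formula for every full-rank problem and then evaluates it for almost every problem. The Appendix, which the proofs do not use, explains when the Bhattacharyya bound is tight. We do not revisit the principal-angle bound, the capacity bounds or the learning algorithm of \cite{JN}.

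\section{Problem Definition}\label{sec:def}

\subsection{Kronecker-structured Signal Model}

Fix integers $L\ge2$, $1\le n_1\le m_1$ and $1\le n_2\le m_2$, and put $M=m_1m_2$ and $N=n_1n_2$. A classification problem $\ba$ is a list of $L$ pairs $\bA_l\in\mathbb{R}^{m_1\times n_1}$, $\bB_l\in\mathbb{R}^{m_2\times n_2}$. Class $l$ produces the signal
\begin{equation*}
\bY=\bA_l\bX\bB_l^T+\mathbf{Z}.
\end{equation*}
The entries of $\bX$ are $\mathcal{N}(0,1)$, those of $\mathbf{Z}$ are $\mathcal{N}(0,\sigma^2)$, and all are independent. Once columns are stacked, the map $\bX\mapsto\bA_l\bX\bB_l^T$ has matrix $\bD_l=\bB_l\otimes\bA_l$. Thus $\by=\mathrm{vec}(\bY)\in\mathbb{R}^M$ has density
\begin{equation*}
p_l=\mathcal{N}(0,\Sigma_l),\qquad \Sigma_l=\bD_l\bD_l^T+\sigma^2\bI.
\end{equation*}
We write $r(\cdot)$ for rank and $\mathcal{R}(\cdot)$ for range. If $r(\bA_l)=n_1$ and $r(\bB_l)=n_2$, then both matrices have left inverses, so the map above is injective and $r(\bD_l)=N$.

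\subsection{Diversity Order}

The classes are equally likely, and the maximum-likelihood classifier picks an index $l$ that maximizes $p_l(\by)$. However ties are broken, it is correct with probability $\frac1L\int\max_l p_l$. Its misclassification probability is therefore
\begin{equation}\label{eq:Pe}
P_e(\ba)=\frac1L\int\Big(\sum_l p_l-\max_l p_l\Big).
\end{equation}
Unmarked integrals are over $\mathbb{R}^M$. The diversity order is
\begin{equation*}
d(\ba)=\lim_{\sigma\to0}\frac{-\log P_e(\ba)}{\frac12\log(1/\sigma^2)}
=\lim_{\sigma\to0}\frac{\log P_e(\ba)}{\log\sigma}.
\end{equation*}
We write $f\asymp g$ if $f/g$ stays between two positive constants for $0<\sigma\le1$. The constants may depend on $\ba$, including its dimensions and $L$, but not on $\sigma$ or $\by$.

\section{Diversity Order}\label{sec:div}

We begin with \cite[Thm.~1]{JN}, sharpened to an estimate within constant factors. For $i\ne j$, let
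\begin{equation*}
r^*_{ij}=r\big(\begin{bmatrix}\bB_i\otimes\bA_i&\bB_j\otimes\bA_j\end{bmatrix}\big),
\qquad r^*=\min_{i\ne j}r^*_{ij}.
\end{equation*}

\begin{theorem}\label{thm:main}
If $r(\bA_l)=n_1$ and $r(\bB_l)=n_2$ for all $l$, then
\begin{equation*}
P_e(\ba)\asymp\sigma^{\,r^*-n_1n_2}.
\end{equation*}
In particular, $d(\ba)$ exists and equals $r^*-n_1n_2$.
\end{theorem}

\begin{IEEEproof}
Let $\bG$ be a fixed matrix with $M$ rows, and fix $c>0$. Exactly $M-r(\bG)$ of the eigenvalues $\lambda_k\ge0$ of $\bG\bG^T$ vanish. So the density of $\mathcal{N}(0,\bG\bG^T+c\sigma^2\bI)$ at the origin is
\begin{equation}\label{eq:peak}
\prod_{k=1}^M\big(2\pi(\lambda_k+c\sigma^2)\big)^{-1/2}\asymp\sigma^{\,r(\bG)-M}.
\end{equation}
Taking $\bG=\bD_l$ and $c=1$ gives
\begin{equation}\label{eq:shape}
p_l\asymp\sigma^{N-M}g_l,\qquad g_l(\by)=e^{-\by^T\Sigma_l^{-1}\by/2}\le1.
\end{equation}

Fix $i\ne j$ and put $h=g_ig_j$. By \eqref{eq:key},
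\begin{equation}\label{eq:sandwich}
h(\by)\le\min\big(g_i(\by),g_j(\by)\big)\le\sqrt{h(\by)}=h(\by/\sqrt2).
\end{equation}
The integrals of the two ends differ only by the factor $2^{M/2}$. Using \eqref{eq:shape} twice, we obtain
\begin{equation*}
\int\min(p_i,p_j)\asymp\sigma^{N-M}\int g_ig_j\asymp\sigma^{M-N}\int p_ip_j.
\end{equation*}
By the convolution formula, $\int p_ip_j$ is the density at the origin of $\by_i-\by_j$, where $\by_i\sim p_i$ and $\by_j\sim p_j$ are independent. This difference is a zero-mean Gaussian with covariance $\Sigma_i+\Sigma_j=\bG\bG^T+2\sigma^2\bI$, where now $\bG=[\,\bD_i\ \ \bD_j\,]$. Hence \eqref{eq:peak} gives $\int p_ip_j\asymp\sigma^{\,r^*_{ij}-M}$, and
\begin{equation}\label{eq:pair}
\int\min(p_i,p_j)\asymp\sigma^{\,r^*_{ij}-N}.
\end{equation}

Finally, at each $\by$ sort the densities as $p_{(1)}\ge\dots\ge p_{(L)}$. The integrand in \eqref{eq:Pe} is
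\begin{equation*}
\sum_{k=2}^L p_{(k)}\asymp\sum_{k=2}^L(k-1)\,p_{(k)}=\sum_{i<j}\min(p_i,p_j).
\end{equation*}
Integrating and applying \eqref{eq:pair}, we conclude that $P_e(\ba)\asymp\sum_{i<j}\sigma^{\,r^*_{ij}-N}\asymp\sigma^{\,r^*-N}$.
\end{IEEEproof}

It remains to compute the ranks outside a set of Lebesgue measure zero. The following statement is \cite[Lemma~3]{JN}. We write $[t]^+=\max(t,0)$.

\begin{lemma}\label{lem:rank}
For almost every $\ba$, all $\bA_l$ and $\bB_l$ have full column rank and, for all $i\neq j$,
\begin{equation*}
r^*_{ij}=2n_1n_2-[2n_1-m_1]^+[2n_2-m_2]^+.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
For subspaces $U\subseteq\mathbb{R}^{m_1}$ and $V\subseteq\mathbb{R}^{m_2}$, let $\cS(U,V)$ be the space of $m_1\times m_2$ matrices with all columns in $U$ and all rows in $V$. By definition,
\begin{equation}\label{eq:cap}
\cS(U,V)\cap\cS(U',V')=\cS(U\cap U',V\cap V').
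\end{equation}
If the columns of $\bA$ and $\bB$ are bases of $U$ and $V$, then $\bX\mapsto\bA\bX\bB^T$ is an injection into $\cS(U,V)$. It is also onto. Indeed, for left inverses $\bA^-$ and $\bB^-$, the matrices $\bA\bA^-$ and $\bB\bB^-$ act as the identity on $U$ and $V$, so every $\bY\in\cS(U,V)$ equals $\bA\big(\bA^-\bY(\bB^-)^T\big)\bB^T$. Thus $\dim\cS(U,V)=\dim U\cdot\dim V$, which is also clear when $U$ or $V$ is zero.

Each maximal minor of $\bA_l$, $\bB_l$, $[\,\bA_i\ \ \bA_j\,]$ or $[\,\bB_i\ \ \bB_j\,]$ is a nonzero polynomial in the entries of $\ba$. So for almost every $\ba$ these finitely many matrices all have full rank. For such $\ba$, put $U_l=\mathcal{R}(\bA_l)$ and $V_l=\mathcal{R}(\bB_l)$. Then
\begin{equation*}
\dim(U_i\cap U_j)=2n_1-\min(2n_1,m_1)=[2n_1-m_1]^+,
\end{equation*}
and likewise $\dim(V_i\cap V_j)=[2n_2-m_2]^+$. Since $\mathcal{R}(\bD_l)$ is the vectorization of $\cS(U_l,V_l)$, identity \eqref{eq:cap} gives
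\begin{align*}
r^*_{ij}&=2N-\dim\big(\mathcal{R}(\bD_i)\cap\mathcal{R}(\bD_j)\big)\\
&=2N-\dim(U_i\cap U_j)\cdot\dim(V_i\cap V_j),
\end{align*}
which is the stated value.
\end{IEEEproof}

Substituting this value in Theorem~\ref{thm:main} recovers \cite[Cor.~1]{JN}.

\begin{corollary}
Outside a set of problems of Lebesgue measure zero,
\begin{equation*}
d(\ba)=n_1n_2-[2n_1-m_1]^+[2n_2-m_2]^+.
\end{equation*}
\end{corollary}

\section{Conclusion}

The exact diversity order of K-S classification follows from one scalar inequality and the height of a Gaussian density. Up to constants, the error between two classes is the height of the density of their difference divided by the height of either class density, and each height is determined by a rank. The proof of Theorem~\ref{thm:main} uses only that the $\bD_l$ have a common rank, so it applies unchanged to unstructured subspaces of equal dimension. The Kronecker structure matters only in the evaluation of the rank.

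\appendix[Tightness of the Bhattacharyya Bound]

Let $p$ and $q$ be zero-mean Gaussian densities on $\mathbb{R}^M$, let $\beta=\int\sqrt{pq}$, and let $\tau\le1$ be the ratio of the smaller of $p(0),q(0)$ to the larger. Put $h=pq/(p(0)q(0))$. As in \eqref{eq:sandwich}, we have $\min(p,q)\ge\min(p(0),q(0))\,h$ and $\beta=2^{M/2}\sqrt{p(0)q(0)}\int h$. Together with $\min(p,q)\le\sqrt{pq}$, this gives
\begin{equation*}
2^{-M/2}\sqrt{\tau}\,\beta\le\int\min(p,q)\le\beta.
\end{equation*}
For classes of equal rank, $\tau\asymp1$ by \eqref{eq:peak}. The tightness invoked in \cite{JN} is therefore valid for the K-S model.

Without comparable heights it can fail. On the real line, take $p=\mathcal{N}(0,1+\sigma^2)$ and $q=\mathcal{N}(0,\sigma^2)$, which are classes of ranks one and zero. Then
\begin{equation*}
\beta=\bigg(\frac{2\sigma\sqrt{1+\sigma^2}}{1+2\sigma^2}\bigg)^{1/2}\asymp\sigma^{1/2}.
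\end{equation*}
On the other hand, $p\le\frac12$ and Chebyshev's inequality give, for $t=\sigma^{2/3}$,
\begin{equation*}
\int\min(p,q)\le\int_{|y|\le t}p+\int_{|y|>t}q\le t+\frac{\sigma^2}{t^2}=2\sigma^{2/3}.
\end{equation*}
Here the error decays with a strictly larger exponent than the bound.

\begin{thebibliography}{11}

\bibitem{JN} I.~Jindal and M.~Nokleby, ``Classification and representation via separable subspaces: Performance limits and algorithms,'' arXiv:1705.02556, 2017.

\bibitem{RRCR} H.~Reboredo, F.~Renna, R.~Calderbank, and M.~R.~D. Rodrigues, ``Compressive classification of a mixture of Gaussians: Analysis, designs and geometrical interpretation,'' arXiv:1401.6962, 2014.

\bibitem{Kai} T.~Kailath, ``The divergence and Bhattacharyya distance measures in signal selection,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, no.~1, pp.~52--60, 1967.

\bibitem{NRC} M.~Nokleby, M.~Rodrigues, and R.~Calderbank, ``Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers,'' arXiv:1404.5187, 2014.

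\bibitem{HQC} J.~Huang, Q.~Qiu, and R.~Calderbank, ``The role of principal angles in subspace classification,'' arXiv:1507.04230, 2015.

\bibitem{BV} M.~Brehler and M.~K. Varanasi, ``Asymptotic error probability analysis of quadratic receivers in Rayleigh-fading channels with applications to a unified analysis of coherent and noncoherent space-time receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~6, pp.~2383--2399, 2001.

\bibitem{God} M.~Godavarti, ``Diversity vs degrees of freedom in Gaussian fading channels,'' arXiv:2602.14371, 2026.

\bibitem{VP} ``M-ary variance pattern noise modulation: Detection, error analysis, and codebook design,'' arXiv:2612.39084, 2026.

\bibitem{JKH} T.~Jebara, R.~Kondor, and A.~Howard, ``Probability product kernels,'' \emph{J. Mach. Learn. Res.}, vol.~5, pp.~819--844, 2004.

\bibitem{RS} C.~A. Rogers and G.~C. Shephard, ``Convex bodies associated with a given convex body,'' \emph{J. London Math. Soc.}, vol.~33, pp.~270--281, 1958.

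\bibitem{Gre} W.~Greub, \emph{Multilinear Algebra}, 2nd~ed. New York: Springer, 1978.

\end{thebibliography}

\end{document}
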